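# Almost Tight Round Bounds for Incremental Diversity Maximization and Farthest-Point Orderings in MPC with a Distance Oracle

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The farthest-point algorithm outputs $k$ points in an order in which every prefix is a 2-approximation for both diversity maximization and center clustering. Haqi and Zarrabi-Zadeh (SPAA 2023) obtained the factor $2+\varepsilon$ for a single solution size in $O(\log\frac1\varepsilon)$ rounds of massively parallel computation (MPC). We show that the guarantee for all prefixes costs exponentially more in terms of $\varepsilon$.

Suppose that each of $m$ machines holds at most $s$ of the $n$ points and can evaluate distances only between points it holds, where $ms^2\le n^{2-\delta}$. Then any randomized algorithm whose prefixes are all $(2+\varepsilon)$-approximate for diversity needs $\Omega(\min\{k,\frac1\varepsilon,n^{\delta/3}\})$ rounds, even on metrics of constant spread. For $k$-center, measured against an optimum that may use centers from the ambient space, the bound is $\Omega(\min\{k,\frac1\varepsilon\log\frac1\varepsilon,n^{\delta/3}\})$. The latter bound also holds for $(1+\varepsilon)$-approximate farthest-point orderings.

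Apart from the term $n^{\delta/3}$, an algorithm with $\tilde O(n/m+mk)$ memory per machine matches the second bound. It matches the first for constant spread, and within a factor $O(\log\frac1\varepsilon)$ in general.

**KEYWORDS:** diversity maximization, $k$-center clustering, greedy permutation, massively parallel algorithms, lower bounds.

## 1 INTRODUCTION

Let $V$ be a set of $n$ points in a metric space. In *$k$-diversity maximization*, we look for $k$ points of $V$ whose smallest pairwise distance is as large as possible. In *$k$-center clustering*, we look for $k$ centers that cover $V$ with the smallest possible radius.

The greedy algorithm GMM, which keeps adding the point farthest from its current selection, approximates both problems within a factor of 2 [6, 16]. It uses $k$ only to decide when to stop. Its output is therefore *incremental*: the first $j$ points are a 2-approximate solution of size $j$, for every $j$. This is what one needs when ranking results for a reader who may stop anywhere, or when opening facilities one at a time.

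In the MPC model, the points are spread over $m$ machines that compute locally and exchange messages in synchronous rounds. Haqi and Zarrabi-Zadeh [7] showed that the approximation factor of GMM can essentially be attained in this model. For $m=n^\gamma$, they obtain the factor $2+\varepsilon$ for both problems in $O(\log\frac1\varepsilon)$ rounds, with $\tilde O(n/m+mk)$ memory per machine. Their algorithms run a binary search over $O(1/\varepsilon)$ thresholds and compute a $k$-bounded maximal independent set (MIS) for each threshold visited. The sets found at different thresholds are unrelated, so the output need not be incremental. We ask whether this part of the guarantee of GMM can be recovered at a similar cost.

### 1.1 Our Contribution

We show that it cannot. The first two results below concern randomized algorithms with unlimited local computation, in which a machine holds at most $s$ points and evaluates distances only among them. They assume $ms^2\le n^{2-\delta}$. The memory bound of [7] satisfies this for every $\delta<\gamma$ when $k\le n/m^2$, a range in which its total memory is near-linear.

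- **Diversity.** A $(2+\varepsilon)$-approximate incremental solution requires $\Omega(\min\{k,\frac1\varepsilon,n^{\delta/3}\})$ rounds, even if the ratio of the largest to the smallest distance is an absolute constant (Theorem 8). For the exact factor 2 and $k\le n^{\delta/3}$, running GMM one point at a time is therefore optimal up to a constant factor.

- **$k$-center.** If the optimum may use centers from the ambient space, a $(2+\varepsilon)$-approximate incremental sequence of input points requires $\Omega(\min\{k,\frac1\varepsilon\log\frac1\varepsilon,n^{\delta/3}\})$ rounds (Theorem 13). The analyses of GMM and of [7] both hold against this optimum. The same bound follows for $(1+\varepsilon)$-approximate farthest-point orderings (Corollary 14). We do not prove it for the optimum restricted to input points.

- **No oracle.** If the metric space is known to all machines, incremental diversity requires either $\Omega(\min\{k,\frac1\varepsilon\})$ rounds or $\Omega(n)$ bits of total communication, for fixed $k$ and $\varepsilon$ (Theorem 15).

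- **Upper bound.** With $\tilde O(n/m+mk)$ memory per machine, $O(\min\{k,\frac1\varepsilon\log\frac1\varepsilon\})$ rounds suffice for all these tasks. For constant spread, $O(\min\{k,\frac1\varepsilon\})$ rounds suffice (Theorem 16).

The difficulty is that an incremental solution need not resemble a run of GMM. It may start anywhere, it may lose a factor of 2 at every step, and each solution size on its own is easy. We first build a gadget in which choosing one particular point, the *root*, removes this freedom and forces the solution to follow a hidden chain of pointers. We then arrange a constant number of gadgets so that every valid solution must choose one of the roots.

### 1.2 Related Work

For a single $k$ in general metrics, coreset algorithms give the factor 4 for $k$-center [14] and the factor 6 for diversity [10]. Im and Moseley [9] studied the factor 2 for $k$-center using the sample-and-prune method of Kumar et al. [13]. Czumaj et al. [3] give recent Euclidean results and further references.

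On the negative side, Chen et al. [1] prove that approximate $k$-center needs $\Omega(mk)$ bits of point-to-point communication. Chiplunkar et al. [2] show that a class of one-round algorithms cannot beat the factor 4. These results concern a single $k$. We know of no earlier round lower bound for incremental solutions that grows with $1/\varepsilon$.

The closest work on incremental solutions is by Kozma [12], who shows that an incremental $k$-center solution with a fixed factor below 2 need not exist. Our Lemma 6 uses a conflict between solution sizes of the same kind, for diversity. Our main question is different: solutions with factor 2 always exist, and we bound the number of rounds needed to find one.

Farthest-point orderings, or greedy permutations, are used in hierarchical clustering [4]. Approximate versions were studied by Har-Peled and Mendel [8] and Eppstein et al. [5]. Our upper bound follows the scheme of nested nets in [5], combined with the coreset of [14] and the bounded MIS of [7]. The lower bounds use two classical ideas: pointer chasing [15, 17], and inputs that reveal one layer per batch of queries [11]. Our contribution is the metric constructions that force every valid solution to follow the pointers.

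## 2 PRELIMINARIES

Let $(U,d)$ be a metric space and let $V\subseteq U$ be the input, with $|V|=n$. The *spread* $\Phi$ of $V$ is the ratio of its largest to its smallest nonzero distance. We write $\mathrm{div}(S)$ for the smallest distance between distinct points of $S$, and $\mathrm{div}_j(V)$ for its maximum over the $j$-subsets of $V$. We also define

$$r(X,Y)=\max_{x\in X}d(x,Y),\qquad \mathrm{opt}_j(V)=\min_{C\subseteq U,\ |C|\le j}r(V,C).$$

The threshold graph $G_\tau$ joins points of $V$ at distance at most $\tau$. A *$k$-bounded MIS* [7] is an independent set that either has size $k$, or is smaller and maximal. A vertex *dominates* itself and its neighbors. For $\varepsilon=0$, we read $1/\varepsilon$ as $\infty$.

### 2.1 Incremental Solutions

**Definition 1.** *Let $v_1,\dots,v_k$ be distinct points of $V$, and let $T_j=\{v_1,\dots,v_j\}$. The sequence is*

- *$\alpha$-incremental for diversity, if $\mathrm{div}(T_j)\ge \mathrm{div}_j(V)/\alpha$ for $2\le j\le k$;*
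- *$\alpha$-incremental for $k$-center, if $r(V,T_j)\le\alpha\cdot\mathrm{opt}_j(V)$ for $1\le j\le k$;*
- *$\alpha$-greedy, if $d(v_{j+1},T_j)\ge r(V,T_j)/\alpha$ for $1\le j<k$.*

The following is the standard analysis of GMM.

**Lemma 2.** *The first $k$ points of an $\alpha$-greedy sequence of length $k+1$ are $2\alpha$-incremental for both problems.*

*Proof.* Since $r(V,T_j)$ is nonincreasing in $j$, we have $\mathrm{div}(T_{j+1})\ge r(V,T_j)/\alpha$. Two points of $T_{j+1}$ share a center in an optimal solution of size $j$, so $\mathrm{div}(T_{j+1})\le2\,\mathrm{opt}_j(V)$. Among any $j+1$ points of $V$, two share a nearest point in $T_j$, so $\mathrm{div}_{j+1}(V)\le2r(V,T_j)$. Both claims follow. □

### 2.2 The Model

As in [7], distances come from an oracle, and the initial partition of the points is arbitrary. In each round, a machine holds at most $s$ points and may query the distance between any two of them. It may then compute arbitrarily and send points and other data. The output is collected on one machine. We call the algorithm *$\delta$-subquadratic* if $ms^2\le n^{2-\delta}$, where $0<\delta\le1$.

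We use only one consequence of this definition. An algorithm with $R$ rounds learns about the metric through $R$ batches of at most $n^{2-\delta}$ queries, each batch chosen after the earlier batches are answered. In our oracle instances, the names and initial locations of the points are fixed in advance.

### 2.3 The Chain Problem

**Definition 3.** *Let $L,N\ge2$. Put $I_1=\{1\}$ and $I_j=[N]$ for $2\le j\le L$. Choose $p_j\in I_j$ for every $j$, and $g_j(y)\in[N]$ for every $j\ge2$ and $y\in[N]$, all uniformly and independently. The chain problem is to find $p_L$ using the following tests of layer $j$, for $2\le j\le L$:*

- *$\mathrm{link}_j(x,y)$, which is true if and only if $(x,y)=(p_{j-1},p_j)$;*
- *$\mathrm{mark}_j(y,u)$, which is true if and only if $y\ne p_j$ and $g_j(y)=u$.*

## 3 LOWER BOUND FOR INCREMENTAL DIVERSITY

In this section, we reduce the chain problem to incremental diversity maximization, using only link tests. The hardness of the chain problem is proved in Section 4. Set

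$$\zeta=3^{-6},\qquad \eta=\zeta/L,\qquad \theta_t=1+(L+1-t)\eta\quad(1\le t\le L+1).$$

Thus $1+\zeta=\theta_1>\dots>\theta_{L+1}=1$. In the lemmas of this section, we assume $0\le\varepsilon\le\eta/2$.

**The gadget.** The gadget $X$ has $3L+1$ *sites*. One site consists of the root $z$. The others are

$$A_j=\{a_{j,x}:x\in I_j\},\qquad B_j=\{b_{j,x}:x\in I_j\},\qquad C_j=\{c_j\},$$

for $1\le j\le L$. We allow $C_L$ to contain additional points, which only serve to adjust $n$. The points of $A_j$ have *height* $h=\theta_j$, and those of $B_j\cup C_j$ have height $h=\theta_{j+1}$.

The metric on $X$ is the shortest-path metric of the graph with the following edges:

1. An edge of length $h(v)$ joins $z$ to each other point $v$.
2. An edge of length $2\zeta$ joins any two points of one site.
3. Edges of length 1, called *ties*, join $a_{j,x}$ to $b_{j,x}$. Ties also join $a_{j-1,x}$ to both $a_{j,y}$ and $b_{j,y}$ whenever $\mathrm{link}_j(x,y)$ is false.

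The diameter of $X$ is less than 3, and points of different sites are at distance at least 1. We call the pairs of sites $\{A_j,B_j\}$, $\{A_{j-1},A_j\}$ and $\{A_{j-1},B_j\}$ *neighboring*.

**Lemma 4.** *We have $d(z,v)=h(v)$ for $v\ne z$. For distinct $u,v\ne z$, the following hold.*

*(a) If $u,v$ are in one site, then $d(u,v)=2\zeta$. If they are in neighboring sites, then $d(u,v)$ is 1 when they are tied and $1+2\zeta$ otherwise.*

*(b) In all other cases, $d(u,v)=2$ if some point is tied to both, and $d(u,v)=h(u)+h(v)$ otherwise.*

*(c) The distance $d(u,v)$ can be computed with at most one test.*

*Proof.* Edges between sites have length at least 1, and heights are less than 2 and constant on each site. This gives $d(z,v)=h(v)$ and the lower bounds in (a). An untied pair in neighboring sites is connected by one tie and one edge inside a site, which completes (a).

For (b), the shortest route through $z$ has length $h(u)+h(v)\in[2,2+2\zeta]$. A path avoiding $z$ contains at least two ties. If it has any further edge, its length is at least $2+2\zeta$.

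For (c), only the pairs in (b) need discussion. They can have a common tie only if, up to symmetry, $u\in A_{j-1}\cup B_j$ and $v\in A_{j+1}\cup B_{j+1}$, with the middle point in $A_j$. If $u\in A_{j-1}$, then every $a_{j,x}$ with $x\ne p_j$ is tied to both. If $u=b_{j,x}$ and $v$ has index $y$, the only candidate is $a_{j,x}$, and $\mathrm{link}_{j+1}(x,y)$ decides whether it is tied to $v$. □

Write $a_j^*=a_{j,p_j}$ and $b_j^*=b_{j,p_j}$. The next lemma shows that a solution containing the root has just one way to keep pace with the optimum.

**Lemma 5.** *(a) For $1\le t\le L$, the set*

$$O_t=\{c_1,\dots,c_t,\ b_1^*,\dots,b_{t-1}^*,\ a_t^*\}$$

*has $2t$ points and diversity at least $\theta_t+\theta_{t+1}$.*

*(b) Let $z\in S_1\subseteq\dots\subseteq S_L\subseteq X$, where $|S_t|\ge2t$ and $\mathrm{div}(S_t)>\theta_{t+1}$ for all $t$. Then*

$$S_t=\{z,\ c_1,\dots,c_{t-1},\ a_1^*,\dots,a_t^*\}.$$

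*Proof.* (a) The points of $O_t$ lie in distinct, non-neighboring sites. Two of them can have a common tie only if they are $b_j^*$ and one of $a_{j+1}^*,b_{j+1}^*$. The middle point would have to be $a_j^*$. It is not tied to the latter two points, because $\mathrm{link}_{j+1}(p_j,p_{j+1})$ is true. By Lemma 4(b), every distance in $O_t$ is therefore a sum of two heights. All these heights are at least $\theta_t$, except that $h(c_t)=\theta_{t+1}$.

(b) We use induction on $t$. Since $z\in S_t$, the other points of $S_t$ have height greater than $\theta_{t+1}$. They therefore lie in the sites $A_j$ with $j\le t$, or in the sites $B_j,C_j$ with $j<t$.

By induction, $S_t$ contains $a_1^*,\dots,a_{t-1}^*$. It contains no tied pair, since $\theta_{t+1}\ge1$. For $2\le j\le t$, the point $a_{j-1}^*$ thus excludes every point of $A_j\cup B_j$ whose index is not $p_j$. Layer 1 has no such points. For $j<t$, the point $a_j^*$ also excludes $b_j^*$. Only the $2t$ listed points remain, so $S_t$ consists of all of them. □

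**The instance.** Define a metric $\mu$ on $\{1,\dots,6\}$ as follows. Node 1 has children 3 and 4, and node 2 has children 5 and 6. Join each child to its parent by an edge of length 1, join any two of the four children by an edge of length 2, and take shortest paths. In particular, $\mu(1,2)=4$.

The input $V$ is the union of six copies $X_1,\dots,X_6$ of the gadget, all built from the same chain. Distances inside $X_i$ are multiplied by $\sigma_i=3^{-i}$. For $u\in X_i$ and $v\in X_{i'}$ with $i\ne i'$, we set

$$d(u,v)=\mu(i,i')+\zeta\cdot(\text{the number of roots among }u,v).$$

The triangle inequality is immediate for points in one copy or in three different copies. Suppose that $u,v\in X_i$ and $x\notin X_i$. Then $d(u,v)<3\sigma_i\le1\le d(u,x)$. Moreover, $d(u,x)$ and $d(v,x)$ differ only if exactly one of $u,v$ is a root, and in that case they differ by $\zeta\le\sigma_i\le d(u,v)$.

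Hence $d$ is a metric. Its nonzero values lie in $[2\zeta^2,\,4+2\zeta]$, so its spread is bounded by an absolute constant.

**Lemma 6.** *Every sequence of length at least 4 that is $(2+\varepsilon)$-incremental for diversity has a root among its first four points.*

*Proof.* The roots show that $\mathrm{div}_2(V)\ge4+2\zeta$ and $\mathrm{div}_4(V)\ge2+2\zeta$. Since $\varepsilon<\zeta$, it follows that $\mathrm{div}(T_2)>2$ and $\mathrm{div}(T_4)>1$.

Suppose that $T_4$ contains no root. Its points then lie in four different copies, no two of which correspond to a parent and its child. These must be $X_3,\dots,X_6$. But then $\mathrm{div}(T_2)=2$, a contradiction. □

**Lemma 7.** *The index $p_L$ can be read off, with no further tests, from any sequence of length at least $20L$ that is $(2+\varepsilon)$-incremental for diversity.*

*Proof.* Let $X_i$ be a copy whose root lies in $T_4$. Put

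$$q=(i-1)(3L+1)+(6-i),\qquad k_t=q+2t\quad(1\le t\le L).$$

Then $4\le k_t\le17L+5\le20L$.

Take the set $O_t$ in $X_i$. Add one point from every site of every copy $X_{i'}$ with $i'<i$, and one point from every copy with $i'>i$. Each of these $q$ added points is at distance at least $3\sigma_i$ from all other points taken. Hence $\mathrm{div}_{k_t}(V)\ge\sigma_i(\theta_t+\theta_{t+1})$, and so

$$\mathrm{div}(T_{k_t})\ \ge\ \sigma_i\,\frac{2\theta_{t+1}+\eta}{2+\varepsilon}\ >\ \sigma_i\theta_{t+1}\ \ge\ \sigma_i.$$

The strict inequality uses $\varepsilon\le\eta/2$ and $\theta_{t+1}<2$.

Every site of $V$ has diameter at most $2\zeta/3<\sigma_i$, and every copy with $i'>i$ has diameter less than $\sigma_i$. Thus $T_{k_t}$ has at most $q$ points outside $X_i$. After rescaling, the sets $S_t=T_{k_t}\cap X_i$ satisfy the hypotheses of Lemma 5(b). The only point of $S_L$ in $A_L$ is therefore $a_{L,p_L}$. □

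**Theorem 8.** *Let $0\le\varepsilon\le1/100$. Any $\delta$-subquadratic MPC algorithm that computes a $(2+\varepsilon)$-incremental sequence of length $k$ for diversity with probability at least $2/3$ needs*

$$\Omega\big(\min\{k,\ 1/\varepsilon,\ n^{\delta/3}\}\big)$$

*rounds. This holds even for inputs whose spread is bounded by an absolute constant.*

*Proof.* Let $L=\lfloor\min\{k/20,\ \zeta/(2\varepsilon),\ n^{\delta/3}/20\}\rfloor$. The claim is trivial if $L<2$. Otherwise, set $N=\lfloor n/(18L)\rfloor$. Each gadget has $L+3+2(L-1)N\le3LN$ points, and we enlarge one site $C_L$ to obtain exactly $n$ points.

By Lemma 4(c), a round can be simulated by one batch of at most $n^{2-\delta}$ tests. By Lemma 7, the simulation finds $p_L$ with probability at least $2/3$. Theorem 10 below shows that this takes at least $L-1$ batches. □

## 4 HARDNESS OF THE CHAIN PROBLEM

In this section, we show that a batch of far fewer than $N^2$ tests is unlikely to advance more than one step along the chain.

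**Lemma 9.** *An algorithm that makes at most $Q$ tests in total, in at most $L-2$ batches, finds $p_L$ with probability at most $5Q/N^2+1/N$.*

*Proof.* Fix the random bits of the algorithm. We may assume that it respects its limits on every sequence of answers, consistent or not. Call a test of layer $j$ in batch $i$ *premature* if $j\ge i+2$.

Consider a modified execution with the following answers:

- A premature link test is answered "false".
- A premature test $\mathrm{mark}_j(y,u)$ is answered by the truth value of $g_j(y)=u$.
- Every other test is answered correctly.

By induction, the tests of batch $i$ in this execution are determined by $g$ and $p_1,\dots,p_i$. The output is determined by $g$ and $p_1,\dots,p_{L-1}$, so it equals $p_L$ with probability at most $1/N$. The real execution coincides with the modified one unless a premature test is answered incorrectly. We bound the probability of this event in the modified execution.

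For a premature link test in batch $i$, the pair $(p_{j-1},p_j)$ is uniform on $[N]^2$ given $g,p_1,\dots,p_i$. Link tests therefore contribute at most $Q/N^2$.

Say that the pair $(j,y)$ is *hit* when $\mathrm{mark}_j(y,g_j(y))$ is tested, and let $H$ be the number of pairs that are ever hit. A premature mark test is answered incorrectly only if it hits $(j,p_j)$. For $i\le j-2$, the event that $(j,y)$ is first hit in batch $i$ is independent of $p_j$. Mark tests therefore contribute at most $E[H]/N$.

To bound $E[H]$, condition on $p$ and reveal the outcomes of the comparisons "$g_j(y)=u$" one at a time. If a pair has not been hit and has had fewer than $N/2$ comparisons, its next comparison hits it with probability at most $2/N$. At most $2Q/N$ pairs receive $N/2$ or more comparisons. Thus $E[H]\le4Q/N$, and adding the three contributions proves the lemma. □

**Theorem 10.** *Let $2\le L\le n^{\delta/3}/20$ and $N=\lfloor n/(18L)\rfloor$. An algorithm that makes at most $L-2$ batches of at most $n^{2-\delta}$ tests finds $p_L$ with probability less than $1/4$.*

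*Proof.* Since $n\ge(20L)^3$, we have $N\ge1000$ and $N\ge n/(19L)$. Lemma 9 with $Q\le Ln^{2-\delta}$ bounds the probability by

$$\frac{5\cdot19^2L^3}{n^\delta}+\frac1{1000}\le\frac{1805}{8000}+\frac1{1000}<\frac14.\qquad\square$$

## 5 OTHER APPLICATIONS OF HIDDEN CHAINS

In this section, we prove the lower bound for $k$-center, and then remove the oracle assumption for diversity.

### 5.1 A Lower Bound for Incremental $k$-Center

The extra logarithmic factor comes from letting the chain descend through a range of scales polynomial in $1/\varepsilon$. We first describe a decreasing sequence of graphs and then turn it into a metric.

**The gadget.** The gadget $Y$ again has $3L+1$ sites. They are $\{z\}$ and, for $1\le j\le L$,

$$A_j=\{a^\ell_{j,y}:y\in I_j,\ \ell\in\{0,1\}\},\qquad W_j^\ell=\{w^\ell_{j,u}:u\in[N]\}\quad(\ell=0,1).$$

We regard $\mathrm{mark}_1$ as always false, and we allow additional points in $W_1^0$ to adjust $n$. Each point has an *exit time* $e$, which is $2j-2$ on $A_j$, is $2j-1$ on $W_j^\ell$, and is $2L$ for the root $z$.

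Define a symmetric function $\lambda$ on pairs of points. Within a site, $\lambda=\infty$. Between sites, $\lambda(u,v)=\min\{e(u),e(v)\}$, with two exceptions in which the value is raised:

1. $\lambda(a^\ell_{j-1,x},a^{\ell'}_{j,y})=2j$ for all $\ell,\ell'$, if $\mathrm{link}_j(x,y)$ is false.
2. $\lambda(a^\ell_{j,y},w^\ell_{j,u})=2j$, if $\mathrm{mark}_j(y,u)$ is false.

For $1\le t\le2L$, let $H_t$ be the graph on $Y$ that joins the pairs with $\lambda\ge t$. Put $n_{2j-1}=3j-1$ and $n_{2j}=3j$.

**Lemma 11.** *(a) The vertices of $H_t$ can be covered by $n_t$ cliques.*

*(b) Let $z\in S_1\subseteq\dots\subseteq S_{2L}\subseteq Y$, where $S_t$ dominates $H_t$ and $|S_t|\le n_t$ for all $t$. Then, for every $j$, the set $S_{2j-1}$ has exactly one point in $A_j$, and its index is $p_j$.*

*Proof.* (a) The points with exit time at least $t$ form one clique. For $t=2j-1$, the remaining points lie in the $3j-2$ sites $A_i$ with $i\le j$ and $W_i^\ell$ with $i<j$. Each site is a clique.

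For $t=2j$, we must also cover $W_j^0$ and $W_j^1$. We replace $A_j$ by the two cliques $W_j^\ell\cup\{a^\ell_{j,p_j}\}$. If $j\ge2$, we add the other points of $A_j$ to the clique $A_{j-1}$, which the first exception permits. This gives $3j$ cliques.

(b) We use induction on $j$. The set $S_{2j-1}$ contains $z$ and a point of index $p_i$ in each $A_i$ with $i<j$. It also contains a point of each $W_i^\ell$ with $i<j$, since these sites are connected components of $H_{2j-1}$. Let $F$ consist of these $3j-2$ points.

In $H_{2j-1}$, no point of $F$ dominates $a^0_{j,p_j}$ or $a^1_{j,p_j}$. Indeed, these two points have exit time $2j-2$, and neither exception joins them to $F$. Hence $S_{2j-1}=F\cup\{v\}$ for a point $v$ that dominates both.

In $H_{2j}$, the site $W_j^\ell$ can be dominated only from the set

$$D^\ell=W_j^\ell\cup\{a^\ell_{j,y}:y\in I_j\}.$$

The sets $D^0$, $D^1$ and $F$ are disjoint, and $|S_{2j}\setminus F|\le2$. So $S_{2j}\setminus F$ consists of one point from each $D^\ell$, and that point dominates all of $W_j^\ell$.

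One of these two points is $v$, say $v\in D^\ell$. We have $v\notin W_j^\ell$, because points of $W_j^\ell$ do not dominate $a^{1-\ell}_{j,p_j}$ in $H_{2j-1}$. Thus $v=a^\ell_{j,y}$ for some $y$. If $y\ne p_j$, then $v$ fails to dominate $w^\ell_{j,g_j(y)}$ in $H_{2j}$. Therefore $y=p_j$. □

**The instance.** Let $V$ be the union of three copies $Y_1,Y_2,Y_3$ of the gadget, built from the same chain, and put $o_i=2L(i-1)$. For distinct points $u,v$, define

$$\Lambda(u,v)=\begin{cases}\min\{o_i+\lambda(u,v),\,6L\}&\text{if }u,v\in Y_i,\\ -1&\text{if they lie in different copies and exactly one is a root},\\ 0&\text{otherwise.}\end{cases}$$

For a parameter $\xi>0$, let $\beta=1+\xi$ and $d(u,v)=\beta^{-\Lambda(u,v)}$. Each distance can be computed with at most one test.

**Lemma 12.** *If $\xi\le1/100$ and $6L\xi\le\ln\frac1{5\xi}$, then $d$ is a metric.*

*Proof.* Define $\Lambda_0$ like $\Lambda$, but without the two exceptions and with the value $-1$ for all pairs in different copies. Then $\Lambda_0\le\Lambda\le\Lambda_0+4$. We claim that for distinct $u,v,x$,

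$$\Lambda_0(u,x)\ge\min\{\Lambda_0(u,v),\Lambda_0(v,x)\}.$$

This is clear if the three points are not all in one copy, or if $u$ and $x$ share a site. Otherwise, assume $e(u)\le e(x)$. If $v$ lies in the site of $u$, then $\Lambda_0(v,x)=\Lambda_0(u,x)$. If it does not, then $\Lambda_0(u,v)\le\Lambda_0(u,x)$. This proves the claim.

Let $M=\max\{d(u,v),d(v,x)\}$, and note that $M\le\beta$. The claim gives

$$d(u,x)\le\beta^4M\le M+(\beta^4-1)\beta\le M+5\xi.$$

Every nonzero distance is at least $\beta^{-6L}\ge\exp(-6L\xi)\ge5\xi$, so the triangle inequality follows. □

We take $U=\ell_\infty^n$ and embed $V$ isometrically by $v\mapsto(d(v,x))_{x\in V}$. The algorithm still sees only oracle answers. In $U$, a set of diameter $D$ lies in a ball of radius $D/2$, centered at the midpoint of its bounding box. Hence a cover of $G_\tau$ by $j$ cliques implies $\mathrm{opt}_j(V)\le\tau/2$.

**Theorem 13.** *Let $0\le\varepsilon\le1/100$. Consider a $\delta$-subquadratic MPC algorithm that, with probability at least $2/3$, outputs $k$ input points that are $(2+\varepsilon)$-incremental for $k$-center, where the optimum may use centers in $U$. Its number of rounds is*

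$$\Omega\big(\min\{k,\ \tfrac1\varepsilon\log\tfrac1\varepsilon,\ n^{\delta/3}\}\big).$$

*Proof.* We may assume $n\ge100$. Set

$$\xi=\max\{\varepsilon,1/n\},\qquad L=\Big\lfloor\min\Big\{\frac k{10},\ \frac1{6\xi}\ln\frac1{5\xi},\ \frac{n^{\delta/3}}{20}\Big\}\Big\rfloor.$$

If $\xi=1/n$, the middle term exceeds the last one. It therefore suffices to show that $L-1$ rounds are needed when $L\ge2$. With $N=\lfloor n/(18L)\rfloor$, the instance has at most $12LN$ points, and we pad it to $n$ points.

All nonzero distances are integer powers of $\beta$, and $1+\varepsilon/2<\beta$. A correct output therefore has the following property.

(∗) *If $\tau$ is an integer power of $\beta$ and $G_\tau$ is covered by $j\le k$ cliques, then $T_j$ dominates $G_\tau$.*

In $G_1$, the roots form one clique and the other points form another. Thus $T_2$ dominates $G_1$. A non-root dominates no root outside its own copy, and there are three roots. So $T_2$ contains a root, say that of $Y_i$.

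Fix $1\le t\le2L$ and let $\tau=\beta^{-(o_i+t)}$. The graph $G_\tau$ has no edges between copies, and it induces $H_t$ on $Y_i$. Each copy with a larger index is a single clique. Each copy with a smaller index is a disjoint union of $3L+1$ cliques, namely its sites. The part of $G_\tau$ outside $Y_i$ is thus a disjoint union of

$$q=(i-1)(3L+1)+(3-i)$$

cliques.

Let $k_t=q+n_t$, so that $2\le k_t\le9L+2\le k$. By Lemma 11(a) and (∗), the prefix $T_{k_t}$ dominates $G_\tau$. It must spend at least $q$ points outside $Y_i$. The sets $S_t=T_{k_t}\cap Y_i$ therefore satisfy the hypotheses of Lemma 11(b), and the output reveals $p_L$. Theorem 10 completes the proof. □

Together with Lemma 2, this gives a statement that does not refer to the ambient space.

**Corollary 14.** *For $0\le\varepsilon\le1/200$ and $k\ge2$, any $\delta$-subquadratic MPC algorithm that computes a $(1+\varepsilon)$-greedy sequence of length $k$ with probability at least $2/3$ needs $\Omega(\min\{k,\frac1\varepsilon\log\frac1\varepsilon,n^{\delta/3}\})$ rounds.*

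### 5.2 A Communication Lower Bound for Diversity

We now let every machine know the whole metric space, and we count the bits sent. In two-party pointer chasing, Alice holds $f_A:[N]\to[N]$ and Bob holds $f_B:[N]\to[N]$. Let $f_j=f_A$ for odd $j$ and $f_j=f_B$ for even $j$. Define $x_0=1$ and $x_j=f_j(x_{j-1})$.

By a theorem of Yehudayoff [17], any randomized protocol that computes the parity of $x_L$ with probability at least $2/3$, using at most $L-1$ alternating messages, sends $\Omega(N/L)-O(L\log N)$ bits.

**Theorem 15.** *Let $L\ge2$, $N\ge k\ge20L$ and $0\le\varepsilon\le\zeta/(2L)$. There is an explicit metric space $U$, with $O(LN^2)$ points and constant spread, for which the following holds. Suppose that $m\ge2$ machines know $U$, and that each holds $O(n/m)$ points of an input $V\subseteq U$ of size $n=\Theta(LN)$. If they compute a $(2+\varepsilon)$-incremental sequence of length $k$ for diversity with probability at least $2/3$ in at most $L/2-1$ rounds, then in the worst case they send $\Omega(n/L^2)-O(L\log n)$ bits in total.*

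*Proof.* Let $U$ be the six-copy space of Section 3, built with the index sets $I_1=\{1\}\times[N]$ and $I_j=[N]^2$ for $j\ge2$. Here $\mathrm{link}_j((x,x'),(y,y'))$ is true if and only if $x'=y$. This space does not depend on $f_A$ or $f_B$.

In every copy, the input $V$ contains the root, the points $c_j$, and the points of $A_j\cup B_j$ whose index has the form $(x,f_j(x))$. Put $p_j=(x_{j-1},x_j)$. Among the indices present in $V$, the only one in layer 1 is $p_1$, and the only one in layer $j$ that is linked to $p_{j-1}$ is $p_j$.

The proofs of Lemmas 5–7 use nothing else about the links. The distance formulas they rely on, namely Lemma 4(b) and $d(z,v)=h(v)$, hold for any link predicate. Hence a correct output reveals $p_L$, and with it $x_L$.

Alice simulates half of the machines and places the odd layers on them. Bob does the same with the other machines and the even layers. They divide the remaining points evenly. A round takes two messages, and one more message announces the parity of $x_L$. This is at most $L-1$ messages, so the cited bound applies. □

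## 6 AN ALMOST MATCHING MPC ALGORITHM

In this section, we compute a $(1+\varepsilon)$-greedy sequence of length $K=k+1\le n$. Algorithm 1 handles the large scales on a coreset and the remaining scales by bounded MIS computations. We write $V_i$ for the points stored on machine $i$, and GMM always selects up to $K$ points.

**Algorithm 1** MPC Greedy Sequence

1. Let $P=\mathrm{GMM}(\bigcup_i\mathrm{GMM}(V_i))$ and $\rho=r(V,P)$.
2. Let $T$ consist of an arbitrary point of $P$.
3. While $|T|<K$ and $r(P,T)\ge\rho/\varepsilon$, append a point of $P$ farthest from $T$.
4. While $|T|<K$:
   - Set $\tau=r(V,T)/(1+\varepsilon)$.
   - Compute a $(K-|T|)$-bounded MIS of the subgraph of $G_\tau$ induced by $\{v:d(v,T)>\tau\}$.
   - Append its points to $T$ in any order.
5. Return $T$.

**Theorem 16.** *Let $0<\varepsilon\le1/2$. With high probability, Algorithm 1 computes a $(1+\varepsilon)$-greedy sequence of length $k+1$ in*

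$$O\big(\min\{k,\ 1+\tfrac1\varepsilon\log\min\{\tfrac1\varepsilon,\Phi\}\}\big)$$

*rounds, using $\tilde O(n/m+mk)$ memory per machine. Its first $k$ points are $(2+2\varepsilon)$-incremental for both problems.*

*Proof.* Whenever line 3 appends a point, we have

$$r(V,T)\le r(P,T)+\rho\le(1+\varepsilon)\,r(P,T).$$

Each point appended in line 4 is at distance more than $\tau$ from all earlier points, at a time when $r(V,T)\le(1+\varepsilon)\tau$. The sequence is thus $(1+\varepsilon)$-greedy, and Lemma 2 applies.

We next count the iterations of line 4. When it starts, $r(V,T)\le\rho(1+1/\varepsilon)$. In every iteration except the last, the independent set is maximal, so $r(V,T)$ drops by a factor of at least $1+\varepsilon$. The set $P$ is a 4-approximation for $K$-center with centers in $V$ (see [14] or [7, proof of Theorem 17]), so $r(V,T)\ge\rho/4$ throughout. While $|T|<K$, the value $r(V,T)$ is also a nonzero distance of $V$. The number of iterations is therefore at most

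$$1+\log_{1+\varepsilon}\min\{4(1+1/\varepsilon),\ \Phi\}.$$

It is also at most $k$, because each iteration appends a point.

Lines 1–3 take $O(1)$ rounds. Each iteration of line 4 takes $O(1)$ rounds plus one bounded MIS computation, for which we may use [7, Theorem 15]. To make the failure probability explicit, we recall the sample-and-prune implementation [9, 13].

Send each vertex to a central machine with probability $\pi=\sqrt{K/n}$, and greedily build an independent set in the sample. If it falls short of the required size, broadcast it, collect all undominated vertices, and continue greedily.

Fix a set of fewer than $K$ vertices that leaves more than $(K+3)\ln n/\pi$ vertices undominated. It dominates the sample with probability at most $n^{-K-3}$, and there are at most $n^K$ such sets. Together with a Chernoff bound on the sample size, this shows that the central machine receives $\tilde O(\sqrt{nk})$ points, except with probability $O(n^{-3})$. Finally, $\sqrt{nk}\le n/m+mk$, and a union bound over the iterations completes the proof. □

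For $\varepsilon=0$, running GMM directly takes $O(k)$ rounds.

## 7 CONCLUSION

We showed that the algorithms of [7] cannot be made incremental at a comparable cost by any subquadratic MPC algorithm with a distance oracle. For large enough $k$ and $n$, the dependence on $\varepsilon$ rises from $O(\log\frac1\varepsilon)$ to $\Omega(\frac1\varepsilon)$ for diversity. With the memory of [7] in the subquadratic range, it is $\Theta(\frac1\varepsilon\log\frac1\varepsilon)$ for greedy sequences and for $k$-center against the ambient optimum.

Two questions remain open. The first is whether incremental diversity needs the factor $\log\frac1\varepsilon$ when the spread is unbounded. The second is whether incremental $k$-center remains hard when the optimum must choose its centers among the input points.

## REFERENCES

[1] J. Chen, H. Sun, D. P. Woodruff, and Q. Zhang. Communication-optimal distributed clustering. In *Proc. NIPS*, 2016. arXiv:1702.00196.

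[2] A. Chiplunkar, S. Kale, and S. Natarajan Ramamoorthy. How to solve fair k-center in massive data models. In *Proc. ICML*, 2020. arXiv:2002.07682.

[3] A. Czumaj, G. Gao, M. Ghaffari, and S. H.-C. Jiang. Fully scalable MPC algorithms for Euclidean k-center. In *Proc. ICALP*, 2025. arXiv:2504.16382.

[4] S. Dasgupta and P. M. Long. Performance guarantees for hierarchical clustering. *J. Comput. Syst. Sci.*, 70(4):555–569, 2005.

[5] D. Eppstein, S. Har-Peled, and A. Sidiropoulos. Approximate greedy clustering and distance selection for graph metrics. *J. Comput. Geom.*, 11(1):629–652, 2020.

[6] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 38:293–306, 1985.

[7] A. Haqi and H. Zarrabi-Zadeh. Almost optimal massively parallel algorithms for k-center clustering and diversity maximization. In *Proc. SPAA*, 2023.

[8] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 35(5):1148–1184, 2006.

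[9] S. Im and B. Moseley. Brief announcement: Fast and better distributed MapReduce algorithms for k-center clustering. In *Proc. SPAA*, 2015.

[10] P. Indyk, S. Mahabadi, M. Mahdian, and V. S. Mirrokni. Composable core-sets for diversity and coverage maximization. In *Proc. PODS*, 2014.

[11] R. M. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *J. Comput. Syst. Sci.*, 36(2):225–253, 1988.

[12] L. Kozma. The price of incrementality in k-center clustering. arXiv:2606.08713, 2026.

[13] R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast greedy algorithms in MapReduce and streaming. In *Proc. SPAA*, 2013.

[14] G. Malkomes, M. J. Kusner, W. Chen, K. Q. Weinberger, and B. Moseley. Fast distributed k-center clustering with outliers on massive data. In *Proc. NIPS*, 2015.

[15] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22(1):211–219, 1993.

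[16] S. S. Ravi, D. J. Rosenkrantz, and G. K. Tayi. Heuristic and special case algorithms for dispersion problems. *Oper. Res.*, 42(2):299–310, 1994.

[17] A. Yehudayoff. Pointer chasing via triangular discrimination. *Combin. Probab. Comput.*, 29(4):485–494, 2020.
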